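# On-line set-covering below √n in logarithmic space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ausiello, Giannakos and Paschos gave a greedy algorithm for on-line set-covering, with $n$ elements and $m$ sets, that has competitive ratio $\sqrt n$ and uses $O(\log m)$ space. It is told whether the arriving element is covered and, if not, which set containing it covers the most new elements. We lower the exponent $1/2$, still in logarithmic space, for all set systems of polynomial size. Our algorithm is randomized and faces an oblivious adversary. It may also scan the sets containing the arriving element and ask whether they contain an earlier one. Its ratio is $O((n\log n)^{2/5})$ if $m=O(n)$, which includes minimum dominating set, and $O(n^{1/2-1/(42d^2)})$ if $m\le n^d$ for a fixed integer $d$. For arbitrary $m$ and fixed $\varepsilon>0$, it is at most $(1+\varepsilon)\sqrt{n/2}+3$. Without randomization, or without the membership questions, logarithmic space forces ratio $\Omega(\sqrt{n/\log n})$ already for $m=n$. With both, it forces $\Omega((n/\log n)^{1/3})$.

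## 1 Introduction

An instance of set-covering is a ground set $C$ of $n\ge2$ elements together with a family $\mathcal S$ of $m$ subsets whose union is $C$. A smallest subfamily covering $C$ is sought, and we write $k^*$ for its size. Off-line, the greedy algorithm has logarithmic approximation ratio [14], which is essentially optimal in polynomial time under a standard complexity assumption [10].

In the on-line problem, the elements arrive one at a time. Each must be covered on arrival, and no chosen set is ever removed. A randomized algorithm has competitive ratio $\rho$ if, for every instance and arrival order fixed in advance, its cover has expected size at most $\rho k^*$.

Ausiello, Giannakos and Paschos [4] supply each uncovered arrival with a *hint*: the name of a set that contains it and has the most uncovered elements among such sets. Their algorithm LGREEDY takes this set. They prove that its ratio is at most $\min\{\sqrt{2n/k^*},\sqrt n\}$, and that it reaches about $\sqrt{n/2}$ on instances with only $O(\sqrt n)$ sets. The chief merit of LGREEDY is that it runs in logarithmic space.

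We show that logarithmic space allows a polynomially better ratio whenever $m$ is polynomial in $n$. The ratio of LGREEDY approaches $\sqrt n$ only when $k^*$ is small. In that case, a few randomly remembered elements have a fair chance of lying in the same optimal set. Our algorithm uses them to narrow down the candidates for this set, until it can afford to take them all. For $m=n$ and $O(\log n)$ bits, our results are as follows; the hint is available in every row.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| deterministic, contents of sets visible | $\Omega(\sqrt{n/\log n})$ | $\sqrt{n/2}+1/2$ |
| randomized, only names of sets visible | $\Omega(\sqrt{n/\log n})$ | $\sqrt{n/2}+1/2$ |
| randomized, contents of sets visible | $\Omega((n/\log n)^{1/3})$ | $O((n\log n)^{2/5})$ |

## 2 Preliminaries

If memory is not restricted, ratio $O(\log m\log n)$ is attainable. Alon et al. [1] obtain it deterministically for a set system known in advance, and randomization removes that assumption [6]. These algorithms maintain a weight for every set. In logarithmic space, we know of no earlier ratio $o(\sqrt n)$, even for $m=n$.

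The lower bound of about $\sqrt{n/2}$ for arbitrary deterministic algorithms in [4] uses $2^{\Omega(\sqrt n)}$ sets, so it does not apply to instances of polynomial size. The same paper also considers revealing the names of all sets containing the arriving element. Its journal version, with Bourgeois [3], considers revealing their contents.

Our model combines these ingredients. Elements and sets are named by integers up to $n$ and $m$, and both numbers are known. Two names may denote the same subset. When an element $x$ arrives, the algorithm has read-only access, for this step, to:

- **(M1)** a flag saying whether $x$ is already covered;
- **(M2)** if $x$ is uncovered, the hint, with ties broken by any rule depending on the input and the sets taken so far;
- **(M3)** the names of the sets containing $x$;
- **(M4)** the contents of these sets.

The algorithm may take any sets containing $x$, and must take at least one if $x$ is uncovered. The cover is write-only. Items (M1) and (M2) are supplied from outside and are not charged to memory, just as in the space bound for LGREEDY. Our algorithm uses (M4) only to ask whether a listed set contains an element that *has already arrived*. The hint thus remains its only information about future arrivals.

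As in [4], an element is *critical* if it is uncovered on arrival. Let $T$ be the number of critical elements, and $\delta(S)$ the current number of uncovered elements of $S$. For $Z\subseteq C$, let $F(Z)$ be the family of sets containing $Z$, and put $f(Z)=|F(Z)|$. We fix an optimal cover $\mathcal S^*$ and give each element $x$ a *label*, a set of $\mathcal S^*$ containing $x$.

Section 3 presents the algorithm. Section 4 proves the lower bounds for the full model. Section 5 treats dominating set and the model without (M4).

Some of our tools are familiar. Taking random sets so that the elements left uncovered have low frequency is the $\varepsilon$-net argument [13]. Discarding a random choice once it has influenced the output is a standard device in adversarially robust streaming [5]; see also the recursive algorithm of [7]. Section 5.2 follows the reduction pattern of [2]. Among related models, Emek and Rosén [9] obtain ratio $\Theta(\sqrt n)$ in near-linear space when sets, rather than elements, are streamed. On-line domination with revealed neighborhoods is studied, without space bounds, in [8, 12].

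## 3 A randomized greedy on-line algorithm

The algorithm, called CGREEDY, depends on a fixed integer $h\ge2$ and a fixed $\varepsilon\in(0,1]$. Put

$$u=\frac{h(h+1)}2,\qquad v=\frac{h^3-h}{3}-1,\qquad L=\lceil\log_2(mn^2)\rceil,\qquad \eta=\frac1{\lceil 2/\varepsilon\rceil}.$$

It works in *stages* $a=2,4,8,\dots$. In stage $a$, let

$$\gamma_j=a^{-\binom j2},\qquad p_j=\frac{\gamma_j}{a^{j-1}}=a\gamma_{j+1},\qquad N=a^u=\frac1{\gamma_{h+1}}. \tag{1}$$

Let $b$ be the least positive integer with $b^{h+1}NL\ge m\,p_1\cdots p_h$, and set

$$B=\frac{bL}{\eta},\qquad \pi_h=1,\qquad \pi_{j-1}=\frac{\pi_jp_j}{b}\quad(1\le j\le h). \tag{2}$$

By the choice of $b$,

$$m\pi_0\le NbL. \tag{3}$$

A critical element $x$ is *heavy* if $f(x)>L/\pi_0$, and *light* otherwise. Every $B$-th light element of the stage is a *probe*. To *sample* a family at rate $\pi$ means to take each of its sets into the cover independently with probability $\pi$.

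Probes are processed by $h$ *levels*. Level $j$ produces *chains*, which are sets of $j$ probes. Each level $j\ge2$ works in *periods*. At the start of a period, it empties its register and draws a secret index $r$ uniformly from $\{1,\dots,a^{j-1}\}$. It then counts the chains received from level $j-1$ and stores only the $r$-th. The period ends when the level *fires*, as defined below, or when the count reaches $a^{j-1}$. A new period starts at once.

CGREEDY ignores covered arrivals. For a critical element $x$, it does the following:

- take the hinted set;
- if $x$ is heavy, sample $F(x)$ at rate $\eta/f(x)$;
- if $x$ is a probe, then for $j=h,h-1,\dots,1$, level $j$ fires with probability $\gamma_j$, independently of the past. When it fires:
  - if $j=1$, it produces the chain $Z=\{x\}$;
  - if $j\ge2$ and its register holds a chain $Z'$, it produces $Z=Z'\cup\{x\}$; with an empty register it produces nothing;
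  - if $Z$ was produced, it samples $F(Z)$ at rate $\pi_j$ and, if $j<h$, passes $Z$ to level $j+1$;
- after the $N$-th probe of the stage, reset all levels and start stage $2a$.

Every set taken contains $x$, as the model requires.

**Theorem 1.** *In the model (M1)–(M4), CGREEDY uses $O(\log(mn))$ bits. For every instance and fixed arrival order, its cover $\mathcal S'$ satisfies*

$$\mathbb E|\mathcal S'|\le(1+\varepsilon)\sqrt{2(k^*-1)n}+3 \tag{4}$$

*and*

$$\frac{\mathbb E|\mathcal S'|}{k^*}=O\Big(L\,(k^*)^{u-1}+\big(mL^h(k^*)^{v}\big)^{1/(h+1)}\Big). \tag{5}$$

*The hidden constants depend only on $h$ and $\varepsilon$.*

The proof uses three lemmas. The first refines the counting argument of [4], replacing $k^*$ by $k^*-1$.

**Lemma 1.** *If an algorithm takes the hinted set at every critical element, possibly along with other sets, then $T\le\sqrt{2(k^*-1)n}+1$. In particular, LGREEDY has ratio at most $\sqrt{n/2}+1/2$.*

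**Proof.** If $k^*=1$, then $T=1$. Assume $k^*\ge2$. Fix an integer $g\ge1$, and call a critical step *small* if it covers at most $g$ new elements. We claim that at most $(k^*-1)g+1$ steps are small.

Before a small step whose element has label $X$, we have $\delta(X)\le g$, and the step decreases $\delta(X)$. So after $i\ge1$ such steps, $\delta(X)\le g-i$. Each label therefore has at most $g$ small steps, and the claim follows if some label has none.

Otherwise, let $Y$ be the label whose first small step comes last, at time $\tau$. Each label $X\ne Y$ has had $i_X\ge1$ small steps before $\tau$. Hence at most $\sum_{X\ne Y}(g-i_X)$ elements outside $Y$ are then uncovered.

A critical step that covers nothing new outside $Y$ has its element in $Y$. It covers at least $\delta(Y)$ new elements, so it completes $Y$. This happens at most once. Thus at most $1+\sum_{X\ne Y}(g-i_X)$ critical steps occur from $\tau$ on, which proves the claim.

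Sort the critical steps by the number of new elements they cover. By the claim, the $i$-th smallest number is at least $(i-1)/(k^*-1)$. Summing gives $T(T-1)\le2(k^*-1)n$, whence the bound on $T$. The ratio of LGREEDY follows from $\sqrt{k^*-1}/k^*\le1/2$. ∎

A secret index affects nothing outside its register until its level fires, and it is then discarded. The run therefore has the same distribution if each level keeps the *list* of all chains received in its current period and draws the index only when it fires. We analyze this version. Conditionally on the past before a probe, each chain on the list of level $j\ge2$ is extended by that probe with probability exactly $\gamma_j/a^{j-1}=p_j$.

For an element $y$, let $H(y)$ be the sum of the rates of all sampling trials made on sets containing $y$ before $y$ arrives. Let $\mathcal E$ be the event that every critical element $y$ has $H(y)\le L$.

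**Lemma 2.** *The following hold.*

1. *$\mathcal E$ fails with probability at most $1/(mn)$.*
2. *$\mathbb E|\mathcal S'|\le(1+\varepsilon)\,\mathbb ET+1$.*
3. *On $\mathcal E$, each stage contains at most $4NB$ critical elements.*

**Proof.** (1) Fix $y$ and follow the trials on sets containing $y$. Consider the quantity that equals the exponential of their total rate while all of them have failed, and $0$ afterwards. It starts at $1$ and is a supermartingale, since $(1-\pi)e^\pi\le1$. The number of trials is bounded, so we may stop it when $y$ arrives. By Markov's inequality, $y$ is critical with $H(y)>L$ with probability at most $e^{-L}\le1/(mn^2)$. Now sum over $y$.

(2) Condition on the past at a probe $x$ with $H(x)\le L$. Since $x$ is light, level 1 takes $\pi_1f(x)=b\pi_0f(x)\le bL$ sets in expectation. Let $\mathcal Z_j$ be the list of level $j$. By (2), the expected number of sets taken by the other levels is at most

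$$\sum_{j=2}^h\sum_{Z\in\mathcal Z_j}p_j\pi_j\,f(Z\cup\{x\})
=b\sum_{j=2}^h\sum_{Z\in\mathcal Z_j}\pi_{j-1}f(Z\cup\{x\})\le bH(x).$$

The inequality holds because, for each $Z\in\mathcal Z_j$, the family $F(Z)$ was sampled earlier at rate $\pi_{j-1}$, which contributed $\pi_{j-1}f(Z\cup\{x\})$ to $H(x)$.

So such a probe costs at most $2bL=2\eta B$ sampled sets in expectation. We charge them to the $B$ light elements ending with this probe. A heavy element costs $\eta$ sampled sets in expectation. Including the hinted sets, the expected number of sets taken at elements with $H\le L$ is at most $(1+2\eta)\mathbb ET$. Other sets are taken only if $\mathcal E$ fails, and the cover never has more than $m$ sets. By part 1, they add at most $1$ to the expectation.

(3) A stage has at most $NB$ light elements. Let $y_1,\dots,y_t$ be its heavy elements in order of arrival, and put $\phi(S)=\sum_{i:\,y_i\in S}1/f(y_i)$. Then $\sum_S\phi(S)=t$. On $\mathcal E$, the sampling done at heavy elements gives

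$$\eta\sum_{l<i}\frac{f(\{y_l,y_i\})}{f(y_l)}\le H(y_i)\le L.$$

By the Cauchy–Schwarz inequality,

$$\frac{t^2}{m}\le\sum_S\phi(S)^2=\sum_{i=1}^t\frac1{f(y_i)}\Big(1+2\sum_{l<i}\frac{f(\{y_l,y_i\})}{f(y_l)}\Big)\le t\cdot\frac{\pi_0}{L}\cdot\frac{3L}{\eta}.$$

With (3), this gives $t\le3m\pi_0/\eta\le3NB$. ∎

**Lemma 3.** *Conditionally on any past at the start of stage $a$, the stage reaches its $N$-th probe with probability at most $3hk^*/a$.*

**Proof.** For $1\le j<h$, call $X\in\mathcal S^*$ *$j$-ready* if the list of level $j+1$ contains a chain included in $X$. Call it *$h$-ready* if it is in the cover.

Just before a probe $x$ arrives, its label $X$ is not $h$-ready, because $x$ is uncovered. The *type* of the probe is the least $j$ for which $X$ is not $j$-ready at that moment. The probe *succeeds* if, at this step, level $j$ produces a chain included in $X$.

Given the past, a probe of type $j$ succeeds with probability at least $p_j$. For $j=1$ success is certain. For $j\ge2$, the label is $(j-1)$-ready, so level $j$ lists a chain included in $X$, and it extends this chain by $x\in X$ with probability $p_j$. Hence, if $P_j$ counts the probes of type $j$ in the stage, the expected number of successes of type $j$ is at least $p_j\,\mathbb EP_j$.

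Let $j<h$. After a success of type $j$, the label stays $j$-ready as long as the period of level $j+1$ that received the chain lasts. Each period of level $j+1$ therefore receives chains from at most $k^*$ such successes.

A period of level $j+1$ ends by a firing of that level or after $a^j$ chains from level $j$. There are at most $N$ probes, so the expected number of these periods is at most

$$1+N\gamma_{j+1}+\frac{N\gamma_j}{a^j}\le3N\gamma_{j+1}.$$

By (1), $\mathbb EP_j\le3k^*N\gamma_{j+1}/p_j=3k^*N/a$.

A success of type $h$ puts the label into the cover, since $\pi_h=1$. There are at most $k^*$ such successes, so $\mathbb EP_h\le k^*/p_h=k^*N/a$.

The expected number of probes in the stage is thus at most $3hk^*N/a$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** A completed stage has $N\ge a$ probes, so every stage that starts has $a\le2n$. Also $b\le m$. All counters are therefore polynomial in $mn$, and every probability used is the reciprocal of an integer of polynomial size. The registers hold $O(h^2)$ element names. To sample $F(Z)$, the algorithm scans the sets containing the current element and asks at most $h-1$ membership questions about each. Hence $O(\log(mn))$ bits suffice, including during a step.

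Inequality (4) follows from Lemma 1 and part 2 of Lemma 2.

For (5), note that $p_1\cdots p_h=a^{h-\binom{h+2}3}$ and $hu-\binom{h+2}3=v+1$. The minimality of $b$ gives

$$\eta NB=NbL\le NL+\big(mL^hN^hp_1\cdots p_h\big)^{1/(h+1)}=La^u+a\,(mL^ha^v)^{1/(h+1)}=:G(a).$$

We have $2G(a)\le G(2a)\le2^cG(a)$ for a constant $c$ depending on $h$.

Let $a_0$ be the least power of two that is at least $3hk^*$. By Lemma 3, stage $2^ia_0$ starts with probability at most $\prod_{0\le l<i}2^{-l}=2^{-i(i-1)/2}$. Parts 1 and 3 of Lemma 2, with $T\le n$, now give

$$\mathbb ET\le1+\frac4\eta\,G(a_0)\Big(1+\sum_{i\ge0}2^{ci-i(i-1)/2}\Big)=O(G(k^*)).$$

Part 2 of Lemma 2 yields (5). ∎

**Corollary 1.** *In the model (M1)–(M4), the competitive ratio of CGREEDY is*

- *at most $(1+\varepsilon)\sqrt{n/2}+3$ for every $m$;*
- *$O((n\log n)^{2/5})$ if $m=O(n)$ and $h=2$;*
- *$O(n^{1/2-1/(42d^2)})$ if $m\le n^d$ for a fixed integer $d\ge1$ and $h=3d-1$.*

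**Proof.** Write $k=k^*$. Inequality (4) gives the first item, and shows that the ratio is $O(\sqrt{n/k})$.

For $h=2$, the bound (5) reads $O(Lk^2+(mL^2k)^{1/3})$. A minimum is at most any weighted geometric mean, so

$$\min\{\sqrt{n/k},\,Lk^2\}\le(n^2L)^{1/5},\qquad \min\{\sqrt{n/k},\,(mL^2k)^{1/3}\}\le(mnL^2)^{1/5}.$$

This proves the second item.

For the third, the bound $O(\sqrt{n/k})$ suffices when $k\ge n^{1/(21d^2)}$. For smaller $k$, use $u-1<9d^2/2$, $v/(h+1)<3d^2$ and $m^{1/(h+1)}\le n^{1/3}$. The two terms of (5) are then $O(n^{3/14})$ and $O(n^{1/3+1/7})=O(n^{1/2-1/42})$, where the strict inequalities absorb the logarithms. ∎

## 4 Lower bounds for algorithms with bounded memory

In this section, only the $s\ge1$ bits kept between arrivals are charged. Computation within a step is free, and the algorithm may know the index of the step.**Theorem 2.** *In the model (M1)–(M4), on instances with $m=n$:*

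1. *every randomized algorithm with $s$ bits has ratio $\Omega((n/s)^{1/3})$;*
2. *every deterministic algorithm with $s\ge\log_2n$ bits has ratio $\Omega(\sqrt{n/s})$.*

Let $q$ be a prime. A *plane* is a copy of $\mathbb F_q^2$, and its *lines* are its $q^2$ non-vertical lines. Its *columns* are numbered $1,\dots,q$. The points of a uniformly random line in distinct columns are uniform and pairwise independent.

**Lemma 4.** *Assign to each point $y$ of a plane a family $R(y)$ of lines through $y$. Traverse a line $\ell$ in column order, paying $\max\{1,|R(y)|\}$ at each point $y$, and stop after the first point with $\ell\in R(y)$, if there is one. Then at least half of the lines cost at least $q/100$.*

**Proof.** Suppose that more than $q^2/2$ lines are *cheap*, that is, cost less than $q/100$. Each cheap line has a stopping point, since otherwise it would cost at least $q$. Let $r$ be a median of their stopping columns. Let $\mathcal L_1$ and $\mathcal L_2$ be the cheap lines stopping in a column at most $r$ and at least $r$, respectively. Each family has more than $q^2/4$ lines.

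Let $c(y)$ count the lines of $\mathcal L_1$ that stop at $y$. Then $c(y)\le|R(y)|$ and $c(y)\le q/100$. For a random line $\ell$, the sum $W=\sum_{y\in\ell}c(y)$ has mean $\mu=|\mathcal L_1|/q>q/4$. By pairwise independence, its variance is at most $\mu q/100$.

The function $c$ vanishes beyond column $r$, so every line of $\mathcal L_2$ has $W<q/100<\mu/2$. Chebyshev's inequality gives $1/4<4q/(100\mu)<16/100$, a contradiction. ∎

**Proof of Theorem 2.** Both bounds are trivial when $n/s$ is bounded, so assume it is large. We choose $K$ below as a function of $s$ and $q$, and let $q$ be the largest prime with $2Kq^2\le n$.

The ground set consists of $K$ disjoint planes, $Kq$ further disjoint blocks $J_t$ of $q$ elements each, and filler elements. The adversary selects a *hidden line* $\ell_i$ in each plane $i$. It first presents distinct points $x_1,\dots,x_\tau$ of the hidden lines, with $\tau\le Kq$, and then all other elements. The sets are:

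- all lines of all planes;
- $D_t=\{x_t\}\cup J_t$ for $t\le\tau$;
- enough copies of $C\setminus\{x_1,\dots,x_\tau\}$ to make $m=n$.

The names of the lines and of the sets $D_t$ are fixed in advance. We have $k^*\le K+1$.

If $x_t$ is uncovered, its hint is $D_t$, which has $q+1$ uncovered elements. So everything displayed at time $t\le\tau$ is determined by $t$, $x_t$ and the flag. Moreover, $x_t$ is covered on arrival if and only if the hidden line of its plane has been taken. Indeed, a line taken earlier passes through an earlier presented point, and two points determine a line.

(1) Put $K=16sq$, so that $q=\Omega((n/s)^{1/3})$ by Bertrand's postulate. Choose the hidden lines independently and uniformly. In round $r=1,\dots,q$, present the points of $\ell_1,\dots,\ell_K$ in column $r$, in this order. Fix the coins that the algorithm uses at each step.

For a sequence $\sigma=(\sigma_1,\dots,\sigma_q)$ of memory states, consider the *forced run* in which the memory is overwritten by $\sigma_r$ at the start of round $r$. (Extend the algorithm by arbitrary legal moves to situations that it never meets.) The true run is one of these at most $2^{sq}$ forced runs.

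Fix $\sigma$. We claim that the $q$ states in which the forced run visits plane $i$ are determined by $\ell_1,\dots,\ell_{i-1}$. For $i=1$ they are given by $\sigma$. In general, these states and $\ell_i$ determine, round after round, the flags in plane $i$, the sets taken there, and the states passed to plane $i+1$. The claim follows by induction.

Given $\ell_1,\dots,\ell_{i-1}$, the lines taken when a point $y$ of plane $i$ arrives uncovered thus form a fixed family $R(y)$. By Lemma 4, the arrivals in plane $i$ cost at least $q/100$ sets with conditional probability at least $1/2$. The number of such planes therefore dominates a binomial variable with parameters $K$ and $1/2$. By Hoeffding's inequality, it is below $K/4$ with probability at most $e^{-K/8}$.

Since $2^{sq}e^{-K/8}<1/2$, the true run takes at least $Kq/400$ sets with probability at least $1/2$. Averaging over the coins, some fixed choice of hidden lines forces expected ratio at least $Kq/(800(K+1))=\Omega(q)$.

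(2) Put $K=4s$, so that $q=\Omega(\sqrt{n/s})$. There will be up to $q$ rounds of $K/2$ arrivals, and round $r$ uses column $r$.

For a time $t$ and a memory state $\sigma$, call plane $i$ *exposed* if the following holds: when shown the point of $\ell_i$ in the current column as uncovered, the algorithm takes at most $q/256$ lines, and $\ell_i$ is among them.

For random hidden lines, the slope of $\ell_i$ is uniform given that point. So the planes are exposed independently, each with probability at most $1/256$. At least $K/4$ are exposed with probability at most $2^K256^{-K/4}=2^{-K}$. There are at most $n2^s<2^K$ pairs $(t,\sigma)$. We can thus fix hidden lines for which fewer than $K/4$ planes are exposed for every pair.

The adversary simulates the algorithm. At each time it presents a point from a plane that is unused in the current round, is not exposed for the current state, and whose hidden line has not been taken. Such a plane exists as long as fewer than $K/4$ hidden lines have been taken.

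If $K/4$ hidden lines are taken, the adversary stops. Each was taken at a different step costing more than $q/256$ sets. Otherwise, all $Kq/2$ arrivals are critical. In both cases the cover has at least $Kq/1024$ sets, so the ratio is $\Omega(q)$. ∎

## 5 Related on-line models

### 5.1 Minimum dominating set

Let the vertices of an $n$-vertex graph arrive one at a time. On each arrival, the algorithm learns whether the vertex is dominated and can scan its closed neighborhood. If the vertex is undominated, the algorithm is told a member of that neighborhood which dominates the most new vertices. It may also ask whether a member of the neighborhood is adjacent to an earlier vertex.

This is the model of Section 2 for the $n$ closed neighborhoods, with exactly the membership questions that CGREEDY needs. The same reduction gives ratio $\sqrt n$ in [4]. Corollary 1 yields the following.

**Proposition 1.** *In this model, minimum dominating set has a randomized $O((n\log n)^{2/5})$-competitive algorithm using $O(\log n)$ bits.*

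### 5.2 Set-covering without membership questions

Finally, we show that (M4) cannot be dropped. We use the following theorem of Gronemeier [11]. Suppose that $r\ge2$ players hold sets $A_1,\dots,A_r\subseteq\{1,\dots,M\}$. These are promised either to be pairwise disjoint, or to have one element in common and be otherwise pairwise disjoint. Every randomized blackboard protocol distinguishing the two cases with error at most $1/10$ communicates $\Omega(M/r)$ bits.

**Proposition 2.** *With only (M1)–(M3), every randomized algorithm keeping $s\ge\log_2m$ bits between arrivals has ratio $\Omega(\min\{\sqrt n,\sqrt{m/s}\})$.*

**Proof.** Let $r=\lfloor c\min\{\sqrt n,\sqrt{m/s}\}\rfloor$ for a small constant $c>0$, and suppose that the ratio is at most $r/20$. Then $r\ge20$ and $M=m-r-1\ge m/2$.

Take elements $x_1,\dots,x_r$, which arrive first, disjoint blocks $J_1,\dots,J_r$ of $r$ further elements each, and fillers. The sets are

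$$S_i=\{x_t:i\in A_t\}\quad(i\le M),\qquad D_t=\{x_t\}\cup J_t\quad(t\le r),\qquad C\setminus\{x_1,\dots,x_r\}.$$

If $x_t$ is uncovered, its hint is $D_t$. Player $t$ knows the names of all sets containing $x_t$.

The players speak in order. If an earlier player has written the name of a set $S_i$ with $i\in A_t$, player $t$ answers "intersecting". Otherwise $x_t$ is uncovered. The player then simulates its arrival, and writes the new memory state and the names of the sets taken. If the total number of sets taken would reach $r$, the player instead answers "disjoint". The protocol uses $O(rs)$ bits, and it always ends with an answer because each simulated step takes a set.

On disjoint inputs the answer is always right. On intersecting inputs $k^*\le2$, so the algorithm takes $r$ or more sets with probability at most $1/10$. Hence $rs=\Omega(m/r)$, which is false for small enough $c$. ∎

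## 6 Conclusions

For set systems of polynomial size, the ratio $\sqrt n$ of the greedy algorithm can be improved by a polynomial factor in logarithmic space. The improvement uses randomization and membership questions about past elements, and our lower bounds show that both are needed.

We have not determined the best exponent. For $m=n$ it lies between $1/3$ and $2/5$. For $m=n^d$ our exponent tends to $1/2$ as $d$ grows, and we do not know whether every logarithmic-space algorithm must behave in this way.
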